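\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square,numbers]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\title{Confounder Removal in High Dimensional Linear Models using Singularity of Spectral Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a target $Y$ that depends linearly on $n$ observed causes $X_n$ and shares hidden confounders with them. Under a rotation invariant generating model, the spectral measure of the regression vector can reveal that confounding is present. We determine when the confounding can also be removed. The answer depends only on the limiting eigenvalue distribution $\mu$ of the noise in $X_n$. For Gaussian data with well conditioned noise and any number $o(n)$ of confounders, the causal vector can be estimated to every fixed accuracy from $O(n)$ samples if and only if $\mu$ is singular with respect to Lebesgue measure. Otherwise there is an explicit error floor. If $\mu$ is regular of dimension $\alpha<1$, the limiting minimax error with $L$ samples has order $(n/L)^{(2-2\alpha)/(2-\alpha)}$. These results follow from an exact formula for the minimax risk at every ratio $n/L$, including $L<n$. In the singular case a simple algorithm with no tuning parameter recovers the causal vector.
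\end{abstract}

\section{Introduction}

One usually regresses a target $Y$ on its potential causes $X_n=(x_1,\dots,x_n)^T$ in order to learn their causal effects. A confounder test can warn that the coefficients are not these effects, but it does not say what the effects are. We ask whether the assumptions that make such a test possible are also enough to find them. We consider the model
\begin{eqnarray}
X_n&=&B_nZ+E_n,\label{eq:x}\\
Y&=&a_n^TX_n+c_n^TZ+F.\label{eq:y}
\end{eqnarray}
The hidden confounder $Z\sim N(0,I_\ell)$ and the centered Gaussian noises $E_n$ and $F$ are independent. For $\ell=1$ and $B_n=b_n$, this is the model of Janzing and Sch\"olkopf \citep{js17} and of Liu and Chan \citep{lc18}. The regression vector is
$$\tilde a_n=\underbrace{a_n}_{\text{causal part}}+\underbrace{h_n}_{\text{confounding part}},\qquad h_n=\Sigma_{X_n}^{-1}B_nc_n .$$
As in those papers, $a_n$ and $B_n$ have uniformly random orientations, and all norms are of order one. So $a_n$ is not sparse, the bias $h_n$ is comparable to $a_n$, and the confounder need not create an outlying eigenvalue of $\Sigma_{X_n}$.

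Let $\mu$ be the limiting eigenvalue distribution of $\Sigma_{E_n}$, and let $L$ be the sample size. We prove the following.
\begin{enumerate}
\item With $\ell=o(n)$ confounders, $a_n$ can be recovered whenever $L/n\to\infty$ if and only if $\mu$ is singular. The number and the strengths of the confounders do not affect this criterion. If $\mu$ has an absolutely continuous part, the least possible error is an explicit integral over that part (Theorem \ref{th:main}). For a scalar confounder, even exact covariances do not lower this error in the worst case (Theorem \ref{th:pop}).
\item If $\mu$ is regular of dimension $\alpha<1$, the sample size needed for squared error $\epsilon$ has order $n\,\epsilon^{-(2-\alpha)/(2-2\alpha)}$, with $n\to\infty$ first (Theorem \ref{th:rate}).
\item At every ratio $n/L$ we find the limiting minimax risk and an estimator that attains it (Theorems \ref{th:upper} and \ref{th:exact}). This part allows confounders of any number and orientation.
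\item For singular $\mu$, recovery needs no knowledge of any model parameter. It also works for adversarial confounding directions, provided their common scale is random (Theorem \ref{th:alg}).
\end{enumerate}

The criterion has a short explanation. The causal part spreads over the spectrum of $\Sigma_{X_n}$ according to $\mu$. The confounding part spreads according to rank one perturbations of $\mu$. Such a perturbation moves entirely off the singular part of $\mu$, but never off its absolutely continuous part. So a spectral filter separates the two parts exactly when $\mu$ is singular. The main work is to prove that no other estimator does better than a spectral filter.

\section{Related work}

We first recall the two measures on which this line of work is built.

\begin{definition}[Spectral measures]
Let $S=\sum_is_iu_iu_i^T$ be the eigendecomposition of a symmetric $n\times n$ matrix. Its tracial spectral measure, and the spectral measure induced by a vector $v$, are
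$$\mu_S^\tau=\frac1n\sum_i\delta_{s_i},\qquad \mu_{S,v}=\sum_i\langle v,u_i\rangle^2\delta_{s_i}.$$
\end{definition}

Janzing and Sch\"olkopf \citep{js17} showed that $\mu_{\Sigma_{X_n},\tilde a_n}$ splits asymptotically into a causal and a confounding measure. They described the latter by rank one perturbation theory and used it to estimate a scalar confounding strength. Liu and Chan \citep{lc18} showed that the first moment already detects a scalar confounder, except at one value of $\|b_n\|$, and left small samples as future work. Confounding strength with many confounders is estimated in \citep{js18,rendsburg}. These papers aim at a decision or a scalar, whereas we estimate the vector $a_n$.

For estimating the effects, Janzing \citep{janzing19} proposed ridge and lasso penalties. Vankadara et al.\ \citep{vankadara} computed the causal risk of ridge regression for isotropic covariance. Spectral deconfounding \citep{cevid,guo} is consistent, but it assumes sparse effects and a confounding bias that vanishes as $n$ grows. A Cameron--Martin criterion for estimating one coefficient under spatial confounding is given in \citep{huang}. Without confounding and for isotropic covariance, Dicker \citep{dicker} proved that ridge regression is asymptotically minimax over spheres.

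Our lower bounds are related to spiked matrix models with rotationally invariant noise. There Barbier et al.\ \citep{barbier} predicted the Bayes risk by the replica method, and Dudeja, Liu and Ma \citep{dudeja} proved optimality within a class of iterative algorithms. The factor $|1-\theta G|^2$ in our formulas also appears in \citep{dudeja}.

We borrow blockwise Stein shrinkage \citep{tsybakov}, the Aronszajn--Donoghue argument \citep{aronszajn,donoghue,simon}, spectral averaging \citep{simon,combes} and subordination kernels \citep{biane}. The new tool behind the lower bounds is a dimension free inequality for convex invariant functions (Lemma \ref{le:convex}).

\section{Overlap of spectral measures}

This section defines the quantity that will turn out to be the minimax risk. From now on we mostly omit the subscript $n$.

\begin{definition}[Overlap]
Let $\chi_1,\chi_2$ be finite measures with densities $p_1,p_2$ with respect to a measure $\chi$. Their overlap is
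$$\mathcal O(\chi_1,\chi_2)=\int\frac{p_1p_2}{p_1+p_2}\,d\chi=\min_{0\le\phi\le1}\Big\{\int(1-\phi)^2d\chi_1+\int\phi^2d\chi_2\Big\}.$$
\end{definition}
Here and below $0/0=0$. The overlap is zero exactly when the measures are mutually singular.

Write $U=c^TZ+F$, so that $Y=a^TX+U$. Let $\Xi_n$ be the covariance matrix of $(X,U)$, and let $\sigma_n^2=\Var(U\mid X)$. Until Section \ref{se:ident} we assume only the following.

\begin{assumption}\label{as:gen}
The vector $a$ is uniform on the sphere of radius $r>0$ and is independent of everything else. The matrix $\Xi_n$, which may be random, has its spectrum in a fixed interval $[m,M]\subset(0,\infty)$. In probability, $\mu^\tau_{\Sigma_X}\to\mu$ and $\mu_{\Sigma_X,h}\to\eta$ weakly, and $\sigma_n^2\to\sigma^2$. We observe $L$ independent samples, with $n/L\to\gamma\in[0,\infty)$.
\end{assumption}

\begin{definition}[Minimax risk]
For an orthogonal matrix $O$, let $\E_O$ refer to the model with $(X,U)$ replaced by $(OX,U)$. We set
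$$\mathcal R_n=\inf_{\hat a}\sup_O\E_O\|\hat a-a\|^2 .$$
The infimum is over all measurable functions of the sample.
\end{definition}
An estimator may thus use $r$, the eigenvalues and every other rotation invariant parameter. Only the orientation is unknown.

Collect the samples in $\mathbf X\in\R^{L\times n}$ and $\mathbf Y,\mathbf U\in\R^L$. Put $S=\mathbf X^T\mathbf X/L$, and let $P$ project onto the range of $S$. The minimum norm least squares vector is
\begin{equation}\label{eq:obs}
y=\mathbf X^+\mathbf Y=Pa+w,\qquad w=\mathbf X^+\mathbf U .
\end{equation}
The pair $(S,w)$ is independent of $a$.

The Cauchy transform of a measure $\chi$ is $G_\chi(z)=\int(z-s)^{-1}\chi(ds)$. We write $G=G_\mu$ and
$$\psi(\zeta)=\zeta+\gamma\int\frac{t\zeta}{\zeta-t}\,\mu(dt).$$
We quote the following facts from \citep{silverstein,choi,rubio}, where they are written in terms of $-1/\zeta$.

\begin{lemma}[Sample spectral measures]\label{le:mp}
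Let Assumption \ref{as:gen} hold with $\gamma>0$. For $z$ in the upper half plane, $\psi(\zeta)=z$ has a unique solution $\zeta=\zeta(z)$ in that half plane.
\begin{enumerate}
\item For $t>0$, the function $\zeta/(z(\zeta-t))$ is the Cauchy transform of a probability measure $\Pi_\gamma(t,\cdot)$ on $[0,\infty)$. Weakly in probability,
$$\mu_S^\tau\to\mu_\gamma=\int\Pi_\gamma(t,\cdot)\mu(dt),\qquad\mu_{S,h}\to\eta_\gamma=\int\Pi_\gamma(t,\cdot)\eta(dt).$$
Moreover $1/\zeta=(1-\gamma)/z+\gamma G_{\mu_\gamma}(z)$.
\item The function $1/\zeta$ extends continuously to $(0,\infty)$. We have $\mu_\gamma(\{0\})=(1-1/\gamma)_+$, and the rest of $\mu_\gamma$ lies on $\mathcal B=\{s>0:\im(1/\zeta(s))<0\}$.
\item If $\gamma<1$, $0<t\notin\supp\mu$ and $\psi'(t)>0$, then $\psi(t)\notin\supp\mu_\gamma$, and $\zeta$ is the local inverse of $\psi$ that sends $\psi(t)$ to $t$.
\end{enumerate}
\end{lemma}

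For $\gamma=0$ we have $\|S-\Sigma_X\|\to0$, so the same limits hold with $\mu_0=\mu$ and $\eta_0=\eta$. Given $\mathbf X$ and the parameters, $w\sim N(Ph,\sigma_n^2S^+/L)$. By Chebyshev's inequality,
\begin{equation}\label{eq:omega}
\mu_{S,w}\to\omega_\gamma,\qquad\omega_\gamma(ds)=\eta_\gamma(ds)+\gamma\sigma^2s^{-1}\mu_\gamma(ds),
\end{equation}
vaguely on $(0,\infty)$ in probability.

\begin{definition}[Filtering risk]
A filter is a Borel function $\phi:[0,\infty)\to[0,1]$ with compact support in $(0,\infty)$. We set
$$J_\gamma(\phi)=r^2\int(1-\phi)^2d\mu_\gamma+\int\phi^2d\omega_\gamma,\qquad R_\gamma=\inf_\phi J_\gamma(\phi).$$
\end{definition}
By approximation in $L^2$, Lipschitz filters give the same infimum. Note that $R_0=\mathcal O(r^2\mu,\eta)$. For $\gamma>0$, Stieltjes inversion shows that $\Pi_\gamma(t,\cdot)$ has density $t\im\zeta/(\pi s|\zeta-t|^2)$ on $\mathcal B$. Minimizing pointwise gives
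\begin{eqnarray}
R_\gamma&=&r^2(1-1/\gamma)_++\int_{\mathcal B}\frac{r^2H_\gamma(s)}{r^2+H_\gamma(s)}\,\mu_\gamma(ds),\label{eq:Rg}\\
H_\gamma(s)&=&\frac{\gamma\sigma^2}{s}+\frac{\int t\,|\zeta(s)-t|^{-2}\eta(dt)}{\int t\,|\zeta(s)-t|^{-2}\mu(dt)}.\label{eq:Hg}
\end{eqnarray}

\begin{lemma}[Large sample limit]\label{le:limit}
We have $R_\gamma\ge R_0$, and $R_\gamma\to R_0$ as $\gamma\to0$.
\end{lemma}
\begin{proof}
Put $\bar\phi(t)=\int\phi(s)\Pi_\gamma(t,ds)$. Jensen's inequality gives $J_\gamma(\phi)\ge r^2\int(1-\bar\phi)^2d\mu+\int\bar\phi^2d\eta\ge R_0$. As $\gamma\to0$, the identity for $1/\zeta$ gives $\zeta(z)\to z$, so $\mu_\gamma\to\mu$ and $\eta_\gamma\to\eta$. Hence $J_\gamma(\phi)\to J_0(\phi)$ for each Lipschitz filter.
\end{proof}

\section{An estimator with risk $R_\gamma$}

In (\ref{eq:obs}) the vector $a$ behaves like white noise. We can therefore estimate the error $w$ by Stein shrinkage and subtract it.

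Let $p$ be the rank of $S$. Sort the eigenvectors with positive eigenvalues by eigenvalue, and split them into $N=\lfloor\sqrt n\rfloor$ consecutive groups whose sizes $d_k$ differ by at most one. A subscript $k$ on a vector denotes its projection on the span of group $k$. Define
\begin{equation}\label{eq:est}
\hat a(r)=\sum_{k=1}^N\min\Big\{1,\frac{r^2d_k}{n\|y_k\|^2}\Big\}\,y_k .
\end{equation}
Each multiplier compares the tracial mass of a group with its mass under $\mu_{S,y}$.

\begin{lemma}[Oracle inequality]\label{le:oracle}
Suppose all $d_k\ge4$, and let
$$T=r^2\Big(1-\frac pn\Big)+\sum_k\frac{(r^2d_k/n)\|w_k\|^2}{r^2d_k/n+\|w_k\|^2}\le r^2 .$$
Then $\E[\|\hat a(r)-a\|^2\mid S,w]\le T+O(n^{-1/2})$. For each Lipschitz filter $\phi$,
$$T\le r^2\int(1-\phi)^2d\mu_S^\tau+\int\phi^2d\mu_{S,w}+O(n^{-1/2}).$$
The constants depend only on $r$ and $\phi$.
\end{lemma}
\begin{proof}
First replace $a$ by $g\sim N(0,r^2I/n)$. Then $y_k-\hat a_k$ is the positive part Stein estimator of $w_k$, and its error is $g_k-\hat a_k$. In dimension $d\ge4$, with noise variance $v$ and mean $x$, this estimator has risk at most $dv\|x\|^2/(dv+\|x\|^2)+4v$ \citep[Lemma 3.10]{tsybakov}. The total risk is thus at most $T+4Nr^2/n$.

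Now couple $a=rg/\|g\|$, so that $\E\|a-g\|^2\le2r^2/n$. The map $y\mapsto\hat a(r)$ is continuous and piecewise smooth, and its Jacobian has norm at most one. So the root mean square error changes by $O(n^{-1/2})$. This proves the first claim.

Let $\phi_k$ be the minimum of $\phi$ over the eigenvalues of group $k$. The $k$th summand of $T$ is at most $(1-\phi_k)^2r^2d_k/n+\phi_k^2\|w_k\|^2$. The second terms add up to at most $\int\phi^2d\mu_{S,w}$. In the first terms, replacing $\phi_k$ by $\phi$ changes the sum by at most $2r^2\max_kd_k/n$ times the total variation of $\phi$.
\end{proof}

\begin{theorem}[Attainable risk]\label{th:upper}
Under Assumption \ref{as:gen}, for every $\gamma\ge0$,
$$\limsup_{n\to\infty}\sup_O\E_O\|\hat a(r)-a\|^2\le R_\gamma .$$
With exact covariances, that is, with $S=\Sigma_X$ and $y=\tilde a$, the bound holds with $R_0$.
\end{theorem}
\begin{proof}
The law of $(\mu^\tau_S,\mu_{S,w})$ does not depend on $O$. Lemma \ref{le:mp}, Lemma \ref{le:oracle} and (\ref{eq:omega}) give $T\le J_\gamma(\phi)+o_{\PP}(1)$ for each Lipschitz filter. Since $T\le r^2$, we may take expectations. With exact covariances, $w=h$ and the same argument applies.
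\end{proof}

\section{$R_\gamma$ as a lower bound}

The likelihood of the data is an integral over the unknown orientation. We do not evaluate it. We use only that its logarithm is convex and invariant, and deduce that it barely changes when $w$ is rotated among eigenvectors with nearby eigenvalues.

\subsection{Core lemmas}

Fix a symmetric matrix $S$, a mesh $\delta\le1$ and a grid $t_k=t_0+k\delta$. For $1\le k\le K$, let $V_k$ be the spectral subspace of $S$ for $(t_{k-1},t_k]$. In this section a subscript $k$ on a vector denotes projection on $V_k$, and $d_k=\dim V_k$. Let $\mathcal G$ be the group of orthogonal maps that preserve each of $V_1,\dots,V_K$ and fix the orthogonal complement of their sum. Let $\bar S$ equal $t_{k-1}I$ on $V_k$ and equal $S$ on that complement. Then $\bar S$ commutes with $\mathcal G$, and $D=S-\bar S$ has $\|D\|\le\delta$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm. A function of a symmetric matrix and a vector is \emph{invariant} if $f(OSO^T,O\xi)=f(S,\xi)$ for all orthogonal $O$.

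\begin{lemma}[Convex invariant functions]\label{le:convex}
Let $f$ be differentiable, jointly convex and invariant. Suppose that $\|\nabla_Sf\|\le A$ and $\|\nabla_\xi f\|\,\|\xi\|\le A$ at all points $(S,Q\xi)$ with $Q\in\mathcal G$. Then
$$|f(S,Q\xi)-f(S,\xi)|\le8A(2+K\delta)\sqrt\delta\qquad\text{for all }Q\in\mathcal G .$$
\end{lemma}
\begin{proof}
Let $\Gamma$ and $g$ be the two gradients at $(S,\xi)$. Convexity and invariance give $\langle\Gamma,OSO^T-S\rangle+\langle g,O\xi-\xi\rangle\le0$. Hence
\begin{equation}\label{eq:align}
\langle\Gamma,OSO^T-S\rangle\le2A\qquad\text{for every orthogonal }O .
\end{equation}

We first show that $\Gamma$ is nearly scalar on most blocks. Discard the empty blocks and renumber the others. Let $\bar s_k$ be the value of $\bar S$ on $V_k$. Let $x_k^+$ and $x_k^-$ be the maximum and minimum of $u^T\Gamma u$ over unit vectors $u\in V_k$, attained at $u_k^+$ and $u_k^-$. Put $j=\lceil\delta^{-1/2}\rceil$.

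Split the pairs $(k,k+j)$ with $x_k^+>x_{k+j}^-$ into two families by the parity of $\lfloor k/j\rfloor$. Within a family the pairs are disjoint. For one family, let $O$ exchange $u_k^+$ with $u_{k+j}^-$ in every pair and fix the orthogonal complement of these vectors. Summing over the family,
$$\langle\Gamma,O\bar SO^T-\bar S\rangle=\sum(\bar s_{k+j}-\bar s_k)(x_k^+-x_{k+j}^-)\ge j\delta\sum(x_k^+-x_{k+j}^-).$$
Also $\|O-I\|_*\le K$, so $\|ODO^T-D\|_*\le2K\delta$. By (\ref{eq:align}), the last sum is at most $2A(1+K\delta)/(j\delta)$. We add the two families and the at most $2j$ unpaired terms, and get
\begin{equation}\label{eq:osc}
\sum_k(x_k^+-x_k^-)\le\frac{4A(1+K\delta)}{j\delta}+2jA\le\frac{4A(2+K\delta)}{\sqrt\delta}.
\end{equation}

Given $Q\in\mathcal G$, let $Q'\in\mathcal G$ act on each $V_k$ as the reflection exchanging $\xi_k$ and $(Q\xi)_k$, or as the identity if they are equal. Then $Q'\xi=Q\xi$ and $Q'^2=I$. Therefore
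$$f(S,Q\xi)=f(Q'SQ',\xi)\ge f(S,\xi)+\langle\Gamma,Q'DQ'-D\rangle .$$
The matrix $Q'DQ'-D$ is block diagonal. Each block has trace zero and nuclear norm at most $4\delta$. So the inner product is at least $-2\delta\sum_k(x_k^+-x_k^-)$. Now use (\ref{eq:osc}), and exchange the roles of $\xi$ and $Q\xi$ for the reverse inequality.
\end{proof}

The next lemma shows that approximate symmetry leaves only a rescaling of each block available to an estimator.

\begin{lemma}[Approximate symmetry]\label{le:sym}
Let $V=V_0\oplus V_1\oplus\dots\oplus V_K\subset\R^n$ be an orthogonal sum, with projection $P$. Let $w\in V$ be independent of $a$, with density $\pi$ on $V$. Let $\mathcal A\subset V$ be a $\mathcal G$-invariant set such that $\pi(Qw)\le e^{\epsilon n}\pi(w)$ for $w\in\mathcal A$ and $Q\in\mathcal G$. Then every estimator based on $y=Pa+w$ satisfies
$$\E\|\hat a-a\|^2\ge r^2-\frac{r^2\dim V_0}{n}-\sum_{k=1}^K\E\frac{\langle a,y_k\rangle^2}{\|y_k\|^2}-r^2\big(3\sqrt\epsilon+\PP(w\notin\mathcal A)+o(1)\big).$$
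The term $o(1)$ depends only on $n,K,\epsilon$, and vanishes as $n\to\infty$ for fixed $K$ and $\epsilon>0$.
\end{lemma}
\begin{proof}
It suffices to treat $\hat a=\E[a\mid y]$, whose risk is $r^2-\E\|\hat a\|^2$. By sign symmetry, $\hat a\in V$. Conditional Jensen bounds its components in $V_0$ and along the $y_k$ by the corresponding terms in the statement. In the same way, the blocks with $d_k<\sqrt n$ contribute at most $Kr^2/\sqrt n$. Let $v=v(y)$ be the remaining component of $\hat a$. It lies in the blocks with $d_k\ge\sqrt n$, is orthogonal to every $y_k$, and satisfies $\|v\|\le r$ and $\E\|v\|^2=\E\langle a,v\rangle$.

Let $\bar\PP$ be the law obtained by replacing $\pi$ with its average over $\mathcal G$. On $\{w\in\mathcal A\}$ we have $\PP\le e^{\epsilon n}\bar\PP$. Under $\bar\PP$ the law of $(a,y)$ is $\mathcal G$-invariant. Hence, given $y$ and their own lengths, the components of the $a_k$ orthogonal to the $y_k$ are independent and uniform on spheres.

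Let $\mathcal E$ be the event that $\|a_k\|^2\le2r^2(d_k-1)/n$ for all blocks with $d_k\ge\sqrt n$. Chebyshev's inequality gives $\PP(\mathcal E)=1-o(1)$. A uniform unit vector $u\in\R^d$ satisfies $\E e^{\langle u,x\rangle}\le e^{\|x\|^2/(2d)}$. So for lengths allowed by $\mathcal E$, the variable $\langle a,v\rangle$ is conditionally sub-Gaussian under $\bar\PP$, with variance proxy $2r^4/n$. It follows that
$$\PP\big(\mathcal E,\ w\in\mathcal A,\ \langle a,v\rangle>3r^2\sqrt\epsilon\big)\le e^{\epsilon n}e^{-9\epsilon n/4}=o(1).$$
Since $|\langle a,v\rangle|\le r^2$, the claim follows.
\end{proof}

We combine the two lemmas in a form that will be used twice.

\begin{lemma}[Optimality of filters]\label{le:filter}
Let $(\mathcal T,w)$ be independent of $a$, where the side information $\mathcal T$ includes a symmetric matrix $S$, and $w$ lies in the range of $S$. Assume the following.
\begin{enumerate}
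\item For a constant $\Lambda$, with probability tending to one, $0\preceq S\preceq\Lambda I$ and $w^TSw\le\Lambda$.
\item In probability, $\mu_S^\tau\to\mu_*$ weakly, $\operatorname{rank}(S)/n\to\mu_*((0,\infty))$, and $\mu_{S,w}\to\omega_*$ vaguely on $(0,\infty)$.
\item Given $\mathcal T$, the density of $w$ on the range of $S$ is proportional to
$$\exp\big\{nf(S,Sw)+nq(w^TSw,\,w^TS^2w,\,w^TS^3w)\big\},$$
where $f$ is differentiable, jointly convex and invariant. Both gradients of $f$ are bounded for bounded $\xi$, and $q$ is Lipschitz on bounded sets, uniformly in $n$ and $\mathcal T$.
\end{enumerate}
Then all estimators based on $\mathcal T$ and $y=Pa+w$ satisfy
$$\liminf_{n\to\infty}\E\|\hat a-a\|^2\ge\inf_{\text{filters }\phi}\Big\{r^2\int(1-\phi)^2d\mu_*+\int\phi^2d\omega_*\Big\}.$$
\end{lemma}
\begin{proof}
Fix a small $\delta$. Choose $t_0\in[\sqrt\delta,2\sqrt\delta]$ so that no grid point is an atom of $\mu_*$ or $\omega_*$, and take the least $K$ with $t_K>\Lambda$. Condition on a value of $\mathcal T$ with $0\preceq S\preceq\Lambda I$. Let $V_0$ be the spectral subspace for $(0,t_0]$, and let $\mathcal A=\{w:w^T\bar Sw\le\Lambda\}$. This set is $\mathcal G$-invariant. Since $\bar S\preceq S\preceq2\bar S$, it contains $w$ with probability tending to one, and $Sw$ and the arguments of $q$ are bounded on it.

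For $w\in\mathcal A$ we have $\sum_{k\ge1}\|w_k\|^2\le\Lambda/\sqrt\delta$. So replacing $w$ by $Qw$ changes each argument of $q$ by $O(\sqrt\delta)$. Also
$$\|SQw-QSw\|=\|DQw-QDw\|=O(\delta^{3/4}).$$
With Lemma \ref{le:convex}, this gives $f(S,SQw)-f(S,Sw)=O(\sqrt\delta)$. Thus Lemma \ref{le:sym} applies with $\epsilon=C\sqrt\delta$, where $C$ does not depend on $n$, $\delta$ or $\mathcal T$.

Let $x_k$ and $x_k'$ be the masses of $(t_{k-1},t_k]$ under $r^2\mu_*$ and $\omega_*$. Since $a$ is independent of $(S,w)$, we have $\langle a,y_k\rangle\to x_k$ and $\|y_k\|^2\to x_k+x_k'$ in probability. The ratio $\langle a,y_k\rangle^2/\|y_k\|^2$ is at most $\|a_k\|^2$, so its mean tends to $x_k^2/(x_k+x_k')$. The lower limit of the risk is therefore at least
$$r^2\mu_*(\{0\})+\sum_k\frac{x_kx_k'}{x_k+x_k'}-O(\delta^{1/4}).$$
The first two terms equal the value of the filter $\sum_k\frac{x_k}{x_k+x_k'}1_{(t_{k-1},t_k]}$, minus $r^2\mu_*((0,t_0])$. Now let $\delta\to0$.
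\end{proof}

\subsection{The minimax risk}

\begin{theorem}[Exact minimax risk]\label{th:exact}
Under Assumption \ref{as:gen} with $0<\gamma<\infty$, we have $\lim_{n\to\infty}\mathcal R_n=R_\gamma$.
\end{theorem}
\begin{proof}
Theorem \ref{th:upper} gives the upper bound. For the lower bound, draw $O$ from the Haar measure and reveal the unrotated matrix $\Xi_n$. Write
$$\Xi_n^{-1}=\begin{pmatrix}\Theta&-v\\-v^T&\kappa\end{pmatrix},\qquad\mathbf U=\mathbf Xw+\mathbf U^\perp ,$$
where $\mathbf X^T\mathbf U^\perp=0$. Then $\mathbf X^T\mathbf U=LSw$. The density of $(\mathbf X,\mathbf U)$ is thus proportional to
$$\exp\Big\{nf(S,Sw)-\frac{\kappa L}{2}w^TSw-\frac\kappa2\|\mathbf U^\perp\|^2\Big\},$$
where
$$f(S,\xi)=\frac1n\log\int\exp\Big\{L\,\xi^TOv-\frac L2\langle S,O\Theta O^T\rangle\Big\}\,dO .$$
The function $f$ is invariant. It is convex, being the logarithm of a Laplace transform. Its gradients are averages of $-\frac{L}{2n}O\Theta O^T$ and $\frac LnOv$, so their norms are at most $L/(nm)$.

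Take $\mathcal T=(\Xi_n,\mathbf X,\mathbf U^\perp)$. The sample is a function of $(\mathcal T,y)$, because $\mathbf Y=\mathbf Xy+\mathbf U^\perp$. We have just checked condition 3 of Lemma \ref{le:filter}. Condition 1 follows from the usual bound on $\|S\|$ and from $w^TSw\le\|\mathbf U\|^2/L$. Condition 2 follows from Lemma \ref{le:mp} and (\ref{eq:omega}). The lemma gives the lower bound $R_\gamma$.
\end{proof}

\section{Identifiability of the causal vector}\label{se:ident}

We now return to the generating model of \citep{js17,lc18}, and allow a growing number of confounders.

\subsection{Rotation invariant generating model}

\begin{assumption}\label{as:rot}
The vector $a$ is as in Assumption \ref{as:gen}, and $\ell=o(n)$. The matrix $B$ is a deterministic matrix multiplied on the left by a Haar orthogonal matrix. The matrices $\Sigma_E$ and $B^TB$ are deterministic, with spectra in a fixed compact subset of $(0,\infty)$. The vector $c$ is deterministic. We have $\Var F\to\sigma_F^2>0$ and the weak limits
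$$\mu^\tau_{\Sigma_E}\to\mu,\qquad\mu_{B^TB,c}\to\rho,$$
where $\rho$ is a nonzero finite measure.
\end{assumption}
A scalar confounder with $\|b\|\to r_b$ has $\rho=c^2\delta_{r_b^2}$. In this model, the supremum in $\mathcal R_n$ means exactly that the eigenvectors of $\Sigma_E$ are unknown.

Let $\nu_\theta$ be the probability measure with Cauchy transform $G/(1-\theta G)$. It is the spectral measure of the constant function $1$ for the operator $s+\theta\langle1,\cdot\rangle1$ on $L^2(\mu)$. For $\ell=1$ the next lemma goes back to \citep{js17}.

\begin{lemma}[Measure of the confounding part]\label{le:eta}
Under Assumption \ref{as:rot}, the model satisfies Assumption \ref{as:gen} with the same $\mu$ and with
$$\eta(ds)=s^{-2}\int\theta\,\nu_\theta(ds)\,\rho(d\theta).$$
\end{lemma}
\begin{proof}
The matrix $\Xi_n$ is bounded and dominates $\operatorname{diag}(\Sigma_E,\Var F)$. Interlacing gives $\mu^\tau_{\Sigma_X}\to\mu$. Fix $z$ with $\im z>0$, and put $\Psi=B^T(z-\Sigma_E)^{-1}B$. For a unit vector $u$, the vector $Bu$ is uniform on a sphere. By concentration, $u^T\Psi u$ is within any fixed distance of $G(z)\|Bu\|^2$, except with probability exponentially small in $n$. A $1/4$-net of size $9^\ell=e^{o(n)}$ then gives $\|\Psi-G(z)B^TB\|\to0$ in probability. By the Woodbury identity,
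$$c^TB^T(z-\Sigma_X)^{-1}Bc=c^T\Psi(I-\Psi)^{-1}c\ \to\ \int\frac{\theta G(z)}{1-\theta G(z)}\,\rho(d\theta).$$
The inverse is bounded because $\im G(z)<0$. Finally, $\mu_{\Sigma_X,h}=s^{-2}\mu_{\Sigma_X,Bc}$, and $\sigma_n^2=\Var F+\|c\|^2-\int s\,d\mu_{\Sigma_X,h}$ converges.
\end{proof}

\subsection{General identifiability condition}

We use three classical facts about a finite measure $\chi$ \citep[Chapter 11]{simon}. The boundary value $G_\chi(s)=\lim_{x\downarrow0}G_\chi(s+ix)$ exists and is finite for Lebesgue almost every $s$. The absolutely continuous part of $\chi$ has density $\chi'(s)=-\im G_\chi(s)/\pi$. The singular part is carried by the set where $|G_\chi(s+ix)|\to\infty$.

\begin{theorem}[Removal of confounding]\label{th:main}
Under Assumption \ref{as:rot},
\begin{equation}\label{eq:floor}
\lim_{\gamma\to0}\lim_{n\to\infty}\mathcal R_n=R_0=\int\frac{r^2H(s)}{r^2+H(s)}\,\mu'(s)\,ds,\quad
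H(s)=\int\frac{\theta\,\rho(d\theta)}{s^2|1-\theta G(s)|^2}.
\end{equation}
Moreover, $\mathcal R_n\to0$ for every sequence of sample sizes with $L/n\to\infty$ if and only if $\mu$ is singular with respect to Lebesgue measure.
\end{theorem}
\begin{proof}
The first equality follows from Theorem \ref{th:exact} and Lemma \ref{le:limit}. We compute $R_0=\mathcal O(r^2\mu,\eta)$ by the argument of Aronszajn and Donoghue. Let
$$\Omega=\{s:|G(s+ix)|\to\infty\text{ as }x\downarrow0\}.$$
This set is Lebesgue null and carries the singular part of $\mu$. On $\Omega$, the transform $G/(1-\theta G)$ has the finite limit $-1/\theta$. Hence $\nu_\theta(\Omega)=0$ for every $\theta>0$, and $\eta(\Omega)=0$. So only the absolutely continuous parts of $\mu$ and $\eta$ contribute to the overlap. Since
\begin{equation}\label{eq:im}
\im\frac{G}{1-\theta G}=\frac{\im G}{|1-\theta G|^2},
\end{equation}
we have $\eta'=H\mu'$ and $0<H<\infty$ almost everywhere on $\{\mu'>0\}$. This proves (\ref{eq:floor}), and shows that $R_0=0$ exactly when $\mu$ is singular.

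If $R_0=0$, Theorem \ref{th:upper} with $\gamma=0$ gives $\mathcal R_n\to0$. If $R_0>0$, then $\lim_n\mathcal R_n\ge R_0$ for $L=jn$ and each fixed integer $j$. Letting $j$ grow slowly gives $L/n\to\infty$ with $\liminf_n\mathcal R_n\ge R_0$.
\end{proof}

\begin{remark}
For a scalar confounder, the floor is
$$R_0=\int\frac{r^2c^2r_b^2\;\mu'(s)\,ds}{r^2s^2|1-r_b^2G(s)|^2+c^2r_b^2}\ \le\ \frac{r|c|}{2\pi r_b}\int_{\{\mu'>0\}}\frac{ds}{s}.$$
The inequality uses $|1-r_b^2G|\ge\pi r_b^2\mu'$ and the arithmetic--geometric mean inequality. So a spectrum that is confined to narrow bands has a small floor, even if it is not singular.
\end{remark}

\subsection{Exact covariances}

Identifiability in \citep{js17,lc18} refers to population covariances. We show that this information does not lower the floor, when the estimator knows the limit $\mu$ but not the individual eigenvalues of $\Sigma_E$.

\begin{theorem}[Population floor]\label{th:pop}
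Let $\ell=1$, and fix $\mu$, $r$, $r_b$, $c$ and $\sigma_F$ as in Assumption \ref{as:rot}. Take any sequence of estimators based on the exact covariance matrix of $(X_n,Y)$. There is a sequence of models satisfying Assumption \ref{as:rot} with these limits along which $\liminf_n\E\|\hat a-a\|^2\ge R_0$.
\end{theorem}
\begin{proof}
Put $\theta=r_b^2$, and let $\supp\mu\subset[m,M]$ with $m>0$. Choose diagonal matrices $\Delta$ with spectra in $[m,M]$ and $\mu^\tau_\Delta\to\mu$. Fix $\beta>0$ with $3\sqrt\beta\le m/2$. Draw independently
$$\Sigma_E=O\Delta O^T+\sqrt\beta\,W,\qquad b\sim N(0,\theta I/n),\qquad\Var F=\sigma_F^2+x.$$
Here $O$ is Haar, $W$ is symmetric with density proportional to $e^{-n\operatorname{tr}W^2/4}$, and $x$ has density proportional to $e^{-\sqrt n|x|}$. With probability tending to one,
\begin{equation}\label{eq:good}
\|W\|\le3,\qquad\big|\|b\|-r_b\big|\le n^{-1/4},\qquad|x|\le n^{-1/4}.
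\end{equation}
We may assume $\|\hat a\|\le r$. The complementary event, on which we define the quantities below by the same formulas, then contributes $o(1)$ to the risk.

Set $S=\Sigma_E+bb^T$, $w=cS^{-1}b$ and $\sigma_n^2=\Var F+c^2-w^TSw$. The covariance matrix of $(X,Y)$ is a function of $\mathcal T=(S,\sigma_n^2)$ and $y=a+w$. The map $(\Sigma_E,b,\Var F)\mapsto(S,b,\sigma_n^2)$ has Jacobian one. Expanding $\operatorname{tr}(S-bb^T-O\Delta O^T)^2$ shows that, up to a constant, $1/n$ times the log density of $b$ given $\mathcal T$ is
$$f(S,b)+\frac{2b^TSb-\|b\|^4-2M\|b\|^2}{4\beta}-\frac{\|b\|^2}{2\theta}-\frac{|\sigma_n^2-\sigma_F^2-c^2+w^TSw|}{\sqrt n},$$
where
$$f(S,b)=\frac1n\log\int\exp\Big\{\frac{n}{2\beta}\big(\langle S,O\Delta O^T\rangle+b^T(MI-O\Delta O^T)b\big)\Big\}\,dO .$$
The exponent is jointly convex in $(S,b)$, so $f$ is convex. It is also invariant, and its gradients are bounded for bounded $b$. Since $b=Sw/c$, condition 3 of Lemma \ref{le:filter} holds. Condition 1 follows from (\ref{eq:good}).

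By Pastur's theorem \citep{pastur}, $\mu_S^\tau$ tends to a measure $\mu^\beta$ whose Cauchy transform satisfies $G^\beta(z)=G(z-\beta G^\beta(z))$. Let $\nu^\beta$ have Cauchy transform $G^\beta/(1-\theta G^\beta)$. Lemmas \ref{le:eta} and \ref{le:filter} bound the lower limit of the Bayes risk from below by
\begin{equation}\label{eq:betarisk}
\mathcal O(r^2\mu^\beta,\ c^2\theta s^{-2}\nu^\beta).
\end{equation}

We compare this with $R_0$. The function $(z-\beta G^\beta(z)-t)^{-1}$ maps the upper half plane to the lower one. By its expansion at infinity, it is the Cauchy transform of a probability measure with mean $t$ and variance $\beta$. This kernel sends $\mu$ to $\mu^\beta$ and $\nu_\theta$ to $\nu^\beta$. Both $\nu_\theta$ and $\nu^\beta$ live on $[m/2,\infty)$, where $s^{-2}$ is Lipschitz. So replacing $s^{-2}$ by $t^{-2}$ in $\int\phi^2s^{-2}d\nu^\beta$ costs $O(\sqrt\beta)$, uniformly over filters. Jensen's inequality, as in Lemma \ref{le:limit}, now shows that (\ref{eq:betarisk}) is at least $R_0-O(\sqrt\beta)$.

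Let $\beta=\beta_n$ tend to zero slowly enough that the Bayes risk is at least $R_0-o(1)$. Then some value of $(\Sigma_E,\|b\|,\Var F)$ compatible with (\ref{eq:good}) has conditional risk at least $R_0-o(1)$. Given this value, $b$ is uniform on a sphere. These values form the required sequence.
\end{proof}

Theorem \ref{th:upper} shows that this bound is attained. We next look at typical eigenvalue distributions.

\subsection{Eigenvalues fill an interval}

Suppose the eigenvalues of $\Sigma_E$ decay as $(1+\kappa i/n)^{-1}$ or as $e^{-\kappa i/n}$, with $\kappa>0$ fixed. Then $\mu$ has a density, and $R_0>0$ for every confounder allowed by Assumption \ref{as:rot}. For such spectra, the first moment of \citep{lc18} detects a scalar confounder at all but one value of $r_b$, but there is no value at which it can be removed.

\subsection{Eigenvalues lie on a finite or fractal set}

Call $\mu$ \emph{regular of dimension} $\alpha$ if $\mu([t-x,t+x])\asymp x^\alpha$ uniformly over $t\in\supp\mu$ and $0<x\le1$. A measure with finite support has $\alpha=0$. A shifted middle thirds Cantor measure has $\alpha=\log2/\log3$.

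\begin{theorem}[Rate of removal]\label{th:rate}
Let Assumption \ref{as:rot} hold, with $\mu$ regular of dimension $\alpha\in[0,1)$. Then, as $\gamma\to0$,
$$\lim_{n\to\infty}\mathcal R_n=R_\gamma\asymp\gamma^{\frac{2-2\alpha}{2-\alpha}} .$$
\end{theorem}
\begin{proof}
Put $\delta=\gamma^{1/(2-\alpha)}$, so that the claim is $R_\gamma\asymp\delta^{2-2\alpha}$. Let $d(\zeta)$ be the distance from $\zeta$ to $\supp\mu$. A dyadic decomposition gives, for bounded $\zeta$ with $d(\zeta)>0$,
\begin{equation}\label{eq:reg}
I(\zeta):=\int\frac{\mu(dt)}{|\zeta-t|^2}\asymp d(\zeta)^{\alpha-2},\qquad|G(\zeta)|\lesssim d(\zeta)^{\alpha-1}.
\end{equation}

\emph{Lower bound.} Let $s\in\mathcal B$ and $\zeta=\zeta(s)$. The imaginary part of $\psi(\zeta)=s$ reads $\gamma\int t^2|\zeta-t|^{-2}\mu(dt)=1$. So $\zeta$ is bounded, $I(\zeta)\asymp1/\gamma$ and $d(\zeta)\asymp\delta$. By (\ref{eq:im}),
$$\int\frac{\nu_\theta(dt)}{|\zeta-t|^2}=\frac{I(\zeta)}{|1-\theta G(\zeta)|^2}\gtrsim\delta^{2-2\alpha}I(\zeta),$$
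uniformly over $\theta\in\supp\rho$. Lemma \ref{le:eta} and (\ref{eq:Hg}) give $H_\gamma\gtrsim\delta^{2-2\alpha}$ on all of $\mathcal B$. Now apply (\ref{eq:Rg}).

\emph{Upper bound.} For small $\gamma$, the set $\supp\mu_\gamma$ lies in a fixed compact subset of $(0,\infty)$. Using its indicator as a filter gives
$$R_\gamma\le C\gamma+\eta_\gamma(\supp\mu_\gamma).$$
Since $\gamma\le\delta^{2-2\alpha}$, it remains to bound $\int\Pi_\gamma(t,\supp\mu_\gamma)\nu_\theta(dt)$ uniformly over $\theta\in\supp\rho$.

For $t\in\supp\mu$ we have $|\im G(t+ix)|\gtrsim x^{\alpha-1}$. So $\supp\mu\subset\Omega$ and $\nu_\theta(\supp\mu)=0$. Hence $\nu_\theta$ consists of atoms at the solutions of $G(t)=1/\theta$ outside $\supp\mu$. They lie in a fixed bounded set to the right of $\min\supp\mu$. Since $G'=-I<0$, each component of the complement of $\supp\mu$ contains at most one atom, and its mass is $1/(\theta^2I(t))$.

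For $x\le1$, at most $O(x^{-\alpha})$ atoms have $d(t)>x$. Indeed, the left endpoints of their components are $x$-separated points of $\supp\mu$. By (\ref{eq:reg}), the atoms with $x/2<d(t)\le x$ have total mass $O(x^{2-2\alpha})$. Summing dyadically, the atoms with $d(t)\le\delta$ have total mass $O(\delta^{2-2\alpha})$.

At any atom, $\psi'(t)=1+O(\gamma I(t))$ and $\psi(t)/t=1+O(\gamma I(t))$. Suppose $\gamma I(t)$ is below a small constant. By part 3 of Lemma \ref{le:mp}, the transform $\zeta/(z(\zeta-t))$ then has a pole at $\psi(t)\notin\supp\mu_\gamma$, with residue $t\psi'(t)/\psi(t)$. Therefore
$$\Pi_\gamma(t,\supp\mu_\gamma)\le C\gamma I(t).$$
This bound is trivial when $\gamma I(t)$ is not small. So each atom contributes $O(\gamma)$ to the integral. The atoms with $d(t)>\delta$ contribute $O(\gamma\delta^{-\alpha})=O(\delta^{2-2\alpha})$ in total.
\end{proof}

For a constant or finitely supported spectrum, the error has order $n/L$, as it does without confounding. For the Cantor spectrum the exponent is about $0.54$. It tends to zero as $\alpha$ approaches one.

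\section{Methodology}

The estimator (\ref{eq:est}) uses one model parameter, the radius $r$. When $\mu$ is singular, most groups of eigenvectors are almost free of confounding, so a median recovers $r$. This gives Algorithm \ref{al:main}.

\begin{algorithm}[h]
\KwIn{$L$ independent samples of $(X_n,Y)$}
\KwOut{An estimate of $a_n$}
Compute the sample covariance matrix $S$ and the least squares vector $y$\;
Split the sorted eigenvectors of $S$ into $\lfloor\sqrt n\rfloor$ consecutive groups of nearly equal sizes $d_k$, and compute the projections $y_k$\;
Let $\hat r^2$ be the median of the numbers $n\|y_k\|^2/d_k$\;
Output $\hat a(\hat r)$ from (\ref{eq:est})\;
\caption{Confounder removal by comparing spectral masses}\label{al:main}
\end{algorithm}

\begin{theorem}[Recovery without parameters]\label{th:alg}
Let $\mu$ be singular and let $L/n\to\infty$. Then $\|\hat a(\hat r)-a\|\to0$ in probability in each of the following cases.
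\begin{enumerate}
\item Assumption \ref{as:rot} holds.
\item The quantities $a$, $\Sigma_E$, $F$ and $\ell$ are as in Assumption \ref{as:rot}, and $B=\sqrt u\,B_0$. Here $B_0$ and $c$ are arbitrary deterministic sequences of bounded norm, and $u$ is uniform on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that the quantity $T$ of Lemma \ref{le:oracle} tends to zero in probability. In case 1 this follows from $R_0=0$, as in the proof of Theorem \ref{th:upper}.

In case 2, put $\Sigma_u=\Sigma_E+uB_0B_0^T$. We use the spectral averaging bound
\begin{equation}\label{eq:avg}
\int_\R\mu_{\Sigma_u,B_0c}(ds)\,du\le\|c\|^2\,ds .
\end{equation}
To check it, restrict $B_0$ to the complement of its kernel and project $c$ there. For $\im z>0$, the matrix $\Psi=B_0^T(z-\Sigma_E)^{-1}B_0$ has negative definite imaginary part, and $B_0^T(z-\Sigma_u)^{-1}B_0=(\Psi^{-1}-u)^{-1}$. The eigenvalues of $\Psi^{-1}$ lie in the upper half plane, so the principal value integral over $u$ is $-i\pi I$. The measure on the left of (\ref{eq:avg}) thus has a constant Poisson integral, at most $\|c\|^2$. This proves (\ref{eq:avg}).

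It follows that $\E\int\phi^2d\mu_{\Sigma_X,h}\le C\int\phi^2ds$. Because $\mu$ is singular, for each $\epsilon>0$ there is a Lipschitz filter with $\int(1-\phi)^2d\mu<\epsilon$ and $\int\phi^2ds<\epsilon$. Also $\mu^\tau_{\Sigma_X}\to\mu$ by interlacing, while $\|S-\Sigma_X\|$ and $\|w-h\|$ tend to zero in probability. Lemma \ref{le:oracle} gives $\limsup_n\E T=O(\epsilon)$, so again $T\to0$.

In both cases Lemma \ref{le:oracle} now gives $\E\|\hat a(r)-a\|^2\to0$. Fix $\epsilon>0$. Since $T\to0$ and $d_k/n\sim1/N$, all but $o_\PP(N)$ groups satisfy $n\|w_k\|^2/d_k\le\epsilon$. By Chebyshev's inequality, all but $o_\PP(N)$ groups satisfy $|n\|a_k\|^2/d_k-r^2|\le\epsilon$. Hence $\hat r\to r$. Finally, the $k$th term of (\ref{eq:est}) is Lipschitz in $r$ with constant $2\sqrt{d_k/n}$. So $\|\hat a(\hat r)-\hat a(r)\|\le2|\hat r-r|\to0$.
\end{proof}

\section{Conclusions}

In the rotation invariant linear model, a confounder can usually be detected, but it can be removed with $O(n)$ samples exactly when the limiting noise spectrum is singular. The absolutely continuous part of the spectrum determines the error that remains. For a regular singular spectrum, the dimension determines how many samples removal takes.

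The results have limits. The lower bounds treat the eigenvectors of the noise as unknown and the data as Gaussian, so a known diagonal noise covariance or non-Gaussian sources may allow more. For a spectrum that is not singular, our optimal estimator needs the radius $r$. We also assume a bounded condition number, which excludes the unbounded polynomial and exponential decays examined in \citep{lc18}. Extending the criterion to those spectra, and testing the algorithm at moderate $n$, are left for future work.

\end{document}
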